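\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ric}{Ric}

\title{\LARGE \bf Attitude and Bias Filtering with Uniform Global Exponential Convergence Whenever the Linearized MEKF Is Uniformly Exponentially Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper presents a smooth, single-stage filter for estimating attitude and gyro bias from continuous-time matrix measurements. The filter has the same linearization as the multiplicative extended Kalman filter (MEKF) for every positive definite tuning. It uses one $6\times6$ Riccati equation and one scalar adaptive gain, and its attitude estimate lies in the convex hull of $SO(3)$. Without noise, the estimation error is uniformly globally exponentially stable if and only if the linearized MEKF is uniformly exponentially stable. This condition holds whenever the angular speed has a bound $\bar\omega$, which the filter need not know. The decay rate is then at least of order $1/(1+\bar\omega)$ for all initial errors, and no filter with the same linearization has a better worst-case order. Under the same condition, the error is input-to-state stable for process disturbances of any size and sufficiently small attitude measurement errors. A variant on $SO(3)$ satisfies the same stability bounds for exact attitude measurements and initial angular errors below $\pi$. These results strengthen a theorem of Aslam, Haydar and Akhtar, which gives almost global asymptotic stability under assumed bounds on an estimate-dependent Riccati solution.
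\end{abstract}

\section{Introduction}\label{sec:intro}

An attitude estimator for an aerospace vehicle has two tasks. It should weight noisy and biased sensors correctly in normal operation, and it should recover from arbitrarily large errors. Kalman-type filters are designed for the first task, and nonlinear observers for the second.

Among observers, the complementary filter \cite{mahony} converges almost globally, and the topology of $SO(3)$ prevents a continuous observer of this kind from converging globally \cite{bhat}. Hybrid switching removes the obstruction \cite{berkane}, as does letting the estimate leave the group \cite{batista,chang}. The latter approach has produced observers with uniform global exponential convergence \cite{martin,shanbhag}. However, the attitude and gyro bias gains of these observers are not the Kalman gains associated with the sensor noise.

The multiplicative extended Kalman filter (MEKF) \cite{lefferts} does use these gains. It converges almost globally when the bias is omitted or the gains are frozen \cite{jensen}. The guarantees for the invariant EKF \cite{barrau}, and for the recent Riccati observer with bias and scalar measurements \cite{melis}, are local. Global results have been obtained by running a second estimator: the multiplicative exogenous Kalman filter (MXKF) \cite{stovner} linearizes about a separate nonlinear observer, and uniting observers \cite{uniting} switch between a local and a global design.

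The closest work is that of Aslam, Haydar and Akhtar \cite{aslam}, whose single-stage Generalized $SO(3)$-MEKF adds curvature corrections to the MEKF. Their main theorem asserts almost global uniform asymptotic stability in the absence of noise, assuming that the Riccati solution is uniformly bounded above and below. That solution depends on the estimation error, so the assumption concerns the very trajectories whose stability is in question.

This paper solves the same filtering problem with a different correction of the MEKF, and improves that theorem in three ways. Firstly, the covariance assumption is reduced to a condition on the true motion, namely uniform exponential stability of the linearized MEKF. This condition is necessary, and it is automatic for bounded angular velocity. Secondly, under this condition the noise-free error converges globally and exponentially, with a rate and an overshoot that do not depend on the initial errors or on the bias. Thirdly, the error is input-to-state stable for arbitrary process disturbances and small measurement errors, and it ultimately differs from that of the linearized MEKF only at second order in the noise. To our knowledge, no earlier filter with the linearization of the MEKF has been shown to be uniformly globally exponentially stable under this necessary condition alone.

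Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and the problem. Section \ref{sec:filter} gives the filter, whose attitude estimate lies in the convex hull of $SO(3)$, together with the main theorem and an almost global variant on $SO(3)$. Section \ref{sec:sharp} shows that the rate has the optimal order, and that the filter of \cite{aslam} cannot have these guarantees.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm, and $\langle A,B\rangle=\tr[A^\top B]$. For $b\in\mathbb{R}^3$, let $b^\times$ be the matrix of the map $b'\mapsto b\times b'$, and let $\vee$ be the inverse of $b\mapsto b^\times$. For any $A\in\mathbb{R}^{3\times3}$, put $\psi(A)\triangleq\frac12(A-A^\top)^\vee$. Then $\|b^\times\|=|b|$, and
\begin{equation}
\begin{gathered}
\langle A,b^\times\rangle=2\psi(A)^\top b,\qquad 2|\psi(A)|^2\le|A|^2,\\
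\langle A,b^\times A\rangle=\langle A,Ab^\times\rangle=0.
\end{gathered}\label{eq:identities}
\end{equation}
Let $\mathcal{C}$ be the convex hull of $SO(3)$. By convexity, $\|X\|\le1$ and $|X-R|^2\le8$ for all $X\in\mathcal{C}$ and $R\in SO(3)$.

For a rotation $N$ through an angle $\theta<\pi$, define
\begin{equation}
\begin{gathered}
\eta(N)\triangleq\tfrac12\sqrt{1+\tr N}=\cos\tfrac\theta2,\qquad e_R(N)\triangleq\psi(N)/\eta,\\
E(N)\triangleq\eta I+\tfrac12e_R^\times.
\end{gathered}\label{eq:chart}
\end{equation}
The pair $(\eta,e_R/2)$ is a unit quaternion of $N$. Hence, if $\dot N=b_1^\times N+Nb_2^\times$, then $\dot e_R=E^\top b_1+Eb_2$. Moreover, $Ee_R=E^\top e_R=\eta e_R$, $\|E\|\le1$, and
\begin{equation}
\begin{gathered}
|N-I|^2=2|e_R|^2=8(1-\eta^2),\\
\|E-I\|^2=2(1-\eta)\le|e_R|^2.
\end{gathered}\label{eq:chartbounds}
\end{equation}

Lastly, we recall the comparison principle for $\dot P=f(P)$, where $f(P)=FP+PF^\top+Q-PGP$ has time-varying coefficients. If $S$ is symmetric, $\dot S\ge f(S)$ and $S(t_0)\ge P(t_0)$, then $S\ge P$ for $t\ge t_0$. Indeed, $\Lambda=S-P$ satisfies $\dot\Lambda\ge A\Lambda+\Lambda A^\top$ with $A=F-\frac12(S+P)G$. The same holds with the inequalities reversed.

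\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{aslam}:
\begin{equation}
\begin{aligned}
\dot R&=R\omega^\times,&\omega&=\omega_m-\beta+B_1\delta_1,\\
\dot\beta&=B_2\delta_2,&Y&=R\epsilon.
\end{aligned}\label{eq:model}
\end{equation}
Here $R\in SO(3)$ is the attitude, $\beta\in\mathbb{R}^3$ is the gyro bias, and $(\omega_m,Y)$ are measured. The angular velocity $\omega$, the disturbances $\delta_1,\delta_2\in\mathbb{R}^3$ and the measurement error $\epsilon\in SO(3)$ are piecewise continuous on $[0,\infty)$, with finite one-sided limits. The noise is measured by
\[
d\triangleq|\delta_1|+|\delta_2|,\qquad\nu\triangleq|Y-R|.
\]
The weights $Q_1=B_1B_1^\top$, $Q_2=B_2B_2^\top$ and $Q_3$ are arbitrary positive definite $3\times3$ matrices. Let $q$ be the least eigenvalue of $\diag(Q_1,Q_2)$, and let $H=[\,I\;\;0\,]\in\mathbb{R}^{3\times6}$.

Both the MEKF and the filter of \cite{aslam} have the form
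\begin{equation}
\begin{aligned}
\dot{\hat R}&=\hat R\big(\omega_m-\hat\beta+G_q\psi(\hat R^\top Y)\big)^\times,\\
\dot{\hat\beta}&=G_b\psi(\hat R^\top Y),
\end{aligned}\label{eq:estimator}
\end{equation}
with gains determined by
\begin{equation}
\begin{gathered}
\begin{bmatrix}E^\top G_q\\G_b\end{bmatrix}=\eta\Sigma H^\top Q_3^{-1},\quad
A=\begin{bmatrix}-(\omega_m-\hat\beta)^\times&-E\\0&0\end{bmatrix},\\
\begin{aligned}\dot\Sigma={}&A\Sigma+\Sigma A^\top+\diag(EQ_1E^\top,Q_2)\\&-\eta^2\Sigma H^\top Q_3^{-1}H\Sigma.\end{aligned}
\end{gathered}\label{eq:oldgains}
\end{equation}
The MEKF takes $\eta=1$ and $E=I$, whereas \cite{aslam} evaluates \eqref{eq:chart} at $\hat R^\top Y$.

We express attitude errors in inertial coordinates. For $Z\in SO(3)$, put $W_Z\triangleq ZQ_3^{-1}Z^\top$ and
\[
F_Z\triangleq\begin{bmatrix}0&-Z\\0&0\end{bmatrix},\qquad Q_Z\triangleq\diag(ZQ_1Z^\top,Q_2),
\]
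\[
\Ric_Z(P)\triangleq F_ZP+PF_Z^\top+Q_Z-PH^\top W_ZHP.
\]
Along the noise-free, zero-error solution of either filter, the matrix $\Pi=\diag(R,I)\,\Sigma\,\diag(R,I)^\top$ satisfies
\begin{equation}
\dot\Pi=\Ric_R(\Pi),\qquad\Pi(0)=P_0>0.\label{eq:Pi}
\end{equation}
Linearizing about this solution, with $R\hat R^\top\approx I+\zeta_1^\times$ and $\beta-\hat\beta\approx\zeta_2$, gives the \emph{linearized MEKF}
\begin{equation}
\dot\zeta=F_R\zeta-\Pi H^\top W_R(\zeta_1+n)+\begin{bmatrix}RB_1\delta_1\\B_2\delta_2\end{bmatrix},\label{eq:lin}
\end{equation}
where $n\triangleq\psi(YR^\top)$. This is the error equation of a Kalman filter linearized about the true motion. We denote its transition matrix by $\Phi(t,s)$.

\begin{assumption}\label{ass}
The solution of \eqref{eq:Pi} satisfies $\Pi(t)\le\bar pI$ for some $\bar p$ and all $t\ge0$.
\end{assumption}

This is the upper bound assumed in \cite{aslam}, imposed on the zero-error solution only. In what follows, the \emph{tuning} consists of $B_1,B_2,Q_3,P_0$ and a scalar $k>0$ used in the filter.

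\begin{lemma}\label{lem:riccati}
Let $\dot P=\Ric_Y(P)$ and $P(0)=P_0$.

(a) Both $P$ and $\Pi$ exist on $[0,\infty)$ and are bounded below by $\underline pI$, where $\underline p>0$ depends only on the tuning.

(b) Under Assumption \ref{ass}, there is $L$, depending only on the tuning and $\bar p$, such that $\bar\nu\triangleq\sup_t\nu\le1/(2L)$ implies
\[
(1-L\bar\nu)\Pi\le P\le(1+L\bar\nu)\Pi.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:riccati}.
\end{proof}

\begin{proposition}\label{prop:assumption}
(a) Assumption \ref{ass} holds if and only if there are $C,\lambda>0$ such that
\begin{equation}
\|\Phi(t,s)\|\le Ce^{-\lambda(t-s)},\qquad t\ge s\ge0.\label{eq:UES}
\end{equation}

(b) If $\int_t^{t+1}|\omega|^2\le\bar\omega^2$ for all $t\ge0$, then Assumption \ref{ass} holds with $\bar p=C_0(1+\bar\omega)$, where $C_0$ depends only on the tuning.
\end{proposition}

\begin{proof}
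See Appendix \ref{app:assumption}.
\end{proof}

By part (a), a filter with linearization \eqref{eq:lin} cannot be uniformly exponentially stable, even locally, unless Assumption \ref{ass} holds. We seek a filter with this linearization for which the assumption is also sufficient, and globally so.

\section{Proposed Filter and Stability Analysis}\label{sec:filter}

\subsection{Proposed Filter}

The filter state consists of an attitude estimate $X\in\mathcal{C}$, a bias estimate $\hat\beta$, a matrix $P$ with $3\times3$ blocks $P_{ij}$, and a scalar $g\ge0$. With
\[
y\triangleq\psi(YX^\top),\quad m\triangleq|Y-X|,\quad K\triangleq P_{11}W_Y-kI,
\]
the filter equations are:
\begin{subequations}\label{eq:filter}
\begin{align}
\dot X&=X(\omega_m-\hat\beta)^\times+(Ky)^\times X+(k+g)(Y-X),\label{eq:X}\\
\dot{\hat\beta}&=P_{21}\big(W_Y+gP_{11}^{-1}\big)y,\label{eq:betahat}\\
\dot P&=\Ric_Y(P),\qquad P(0)=P_0,\label{eq:P}\\
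\dot g&=(1+g)\big[(1+g)\kappa m^2-ag\big],\label{eq:g}
\end{align}
\end{subequations}
where
\begin{equation}
\begin{aligned}
a&\triangleq\big(4\tr[Q_Y^{-1}P]\big)^{-1},\\
\kappa&\triangleq2\|Q_1^{-1}\|\tr[P_{22}+KP_{11}K^\top].
\end{aligned}\label{eq:akappa}
\end{equation}
The right-hand side is smooth, and it involves no bound on $\omega$, $\beta$ or $P$. Since \eqref{eq:P} does not depend on the other states, we regard $P$ as a time-varying coefficient. A \emph{solution} may start at any time $s\ge0$ from any $(X,\hat\beta,g)\in\mathcal{C}\times\mathbb{R}^3\times[0,\infty)$.

\begin{remark}
The design draws on several known ideas. Estimates outside $SO(3)$ are used in \cite{batista,chang,martin}, and \cite{shanbhag} evaluates a Riccati equation for the translational states at the measured attitude. The terms in $g$ exploit the infinite gain margin of the Kalman filter \cite{safonov,sanfelice}. The law \eqref{eq:g} is a form of dynamic scaling \cite{praly,karagiannis}, a technique applied to attitude observers in \cite{martin}, and an EKF with an innovation-driven gain appears in \cite{boizot}. What is specific to \eqref{eq:filter} is that $g$ does not enter the Riccati equation, and that the Lyapunov function is scaled by a factor confined to $[1,e]$ however large $g$ becomes. This makes the constants independent of the initial errors.
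\end{remark}

We define the estimation errors
\[
D\triangleq RX^\top-I,\quad x\triangleq\psi(D),\quad\tilde\beta\triangleq\beta-\hat\beta,\quad z\triangleq\begin{bmatrix}x\\\tilde\beta\end{bmatrix},
\]
and $\rho\triangleq|D|=|X-R|$. We also abbreviate
\[
\ell\triangleq1+g,\quad v\triangleq B_1\delta_1-\tilde\beta,\quad\Delta\triangleq RY^\top-I.
\]

\begin{proposition}\label{prop:error}
Along every solution of \eqref{eq:filter}, we have $X\in\mathcal{C}$, $g\ge0$, and
\begin{equation}
\begin{aligned}
\dot D&=(Rv-Ky)^\times-(k+g)(D-\Delta)\\
&\quad+(Rv)^\times D-D(Ky)^\times,\\
\dot{\tilde\beta}&=B_2\delta_2-P_{21}(W_Y+gP_{11}^{-1})y,\\
y&=x+n+\psi(\Delta^\top D).
\end{aligned}\label{eq:exact}
\end{equation}
On any interval where $P\le pI$, there are signals $r,w$ and a constant $C$, depending only on the tuning and $p$, such that
\begin{subequations}\label{eq:E}
\begin{align}
\dot z&=F_Yz-PH^\top(W_Y+gP_{11}^{-1})x+H^\top r+w,\label{eq:E1}\\
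|r|^2&\le m^2\big(|\tilde\beta|^2+|Kx|^2\big),\label{eq:E2}\\
|w|&\le C(d+\ell\nu+\nu|z|),\label{eq:E3}\\
\tfrac{d}{dt}\rho^2&\le-2(k+g)\rho^2+C\rho(|z|+d+\ell\nu),\label{eq:E4}\\
2|x|^2&\le\rho^2\le8,\qquad|m-\rho|\le\nu.\label{eq:E5}
\end{align}
\end{subequations}
\end{proposition}

\begin{proof}
See Appendix \ref{app:error}.
\end{proof}

\subsection{Filter Stability}

Let $\mathcal{E}\triangleq(\rho^2+|\tilde\beta|^2+g)^{1/2}$. The main result is as follows.

\begin{theorem}\label{thm:main}
Every solution of the filter \eqref{eq:filter}, driven by \eqref{eq:model}, exists for all future time. If Assumption \ref{ass} holds, there are $C,\lambda,\nu_0>0$, depending only on the tuning and $\bar p$, such that every solution starting at time $s$ has the following properties for $t\ge s$.

(i) If $d\equiv\nu\equiv0$, then, with $\lambda_0=\min\{k/2,\,q/(48\bar p)\}$,
\begin{equation}
\rho(t)+|\tilde\beta(t)|\le Ce^{-\lambda_0(t-s)}\big(\rho(s)+|\tilde\beta(s)|\big).\label{eq:UGES}
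\end{equation}

(ii) If $\nu\le\nu_0$ on $[0,\infty)$, then
\begin{equation}
\mathcal{E}(t)\le Ce^{-\lambda(t-s)}\mathcal{E}(s)+C\sup_{[s,t]}(d+\nu).\label{eq:ISS}
\end{equation}

(iii) If $\nu\le\nu_0$ and $d+\nu\le h$ on $[0,\infty)$, and $\zeta$ is any solution of \eqref{eq:lin}, then
\[
\limsup_{t\to\infty}\big(|D-\zeta_1^\times|+|\tilde\beta-\zeta_2|\big)\le Ch^2.
\]

Conversely, if all noise-free solutions satisfy \eqref{eq:UGES} for some $C,\lambda_0>0$, then Assumption \ref{ass} holds.
\end{theorem}

The proof rests on the next lemma, in which $V\triangleq z^\top P^{-1}z$ is the usual Kalman Lyapunov function, as in \cite{aslam}.

\begin{lemma}\label{lem:lyap}
Suppose that \eqref{eq:P}, \eqref{eq:g} and \eqref{eq:E} hold on $[s,t]$, with $g\ge0$ and $\underline pI\le P\le pI$.

(a) If $d=\nu=0$ on $[s,t]$, then
\[
V(t)\le\exp\Big(1-\int_s^ta\Big)V(s).
\]

(b) There are $C,\lambda,\nu_1>0$, depending only on the tuning and $p$, such that $\nu\le\nu_1$ on $[s,t]$ implies \eqref{eq:ISS}.
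\end{lemma}

\begin{proof}
Let $\xi=P^{-1}z$. From \eqref{eq:P} and \eqref{eq:E1},
\[
\dot V=-\xi^\top Q_Y\xi-x^\top(W_Y+2gP_{11}^{-1})x+2\xi^\top(H^\top r+w).
\]
The second term is nonpositive for every $g\ge0$. The Cauchy--Schwarz inequality gives $zz^\top\le VP$, so
\[
|\tilde\beta|^2+|Kx|^2\le V\tr[P_{22}+KP_{11}K^\top].
\]
By Young's inequality, \eqref{eq:E2} and \eqref{eq:akappa},
\begin{align*}
2\xi^\top H^\top r&\le\tfrac12\xi^\top Q_Y\xi+2\|Q_1^{-1}\||r|^2\\
&\le\tfrac12\xi^\top Q_Y\xi+\kappa m^2V.
\end{align*}
Since $P\le\tr[Q_Y^{-1}P]\,Q_Y$ and $V=\xi^\top P\xi$, we also have $\xi^\top Q_Y\xi\ge4aV$. Therefore
\[
\dot V\le(\kappa m^2-2a)V+2\xi^\top w.
\]
The law \eqref{eq:g} is chosen to cancel the term $\kappa m^2V$. It gives
\[
\tfrac{d}{dt}(1/\ell)=ag/\ell-\kappa m^2\le a-\kappa m^2.
\]
Consequently, $V_1\triangleq e^{1/\ell}V$ satisfies $V\le V_1\le eV$ and
\begin{equation}
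\dot V_1\le-aV_1+2e|\xi||w|.\label{eq:V1}
\end{equation}
If $d=\nu=0$, then $w=0$, and (a) follows.

For (b), we must also control $g$. Below, $c$ and $C$ are positive constants that depend only on the tuning and $p$, and may change between lines. We have $a\ge q/(24p)$, and $\kappa\le\bar\kappa$ for a constant $\bar\kappa$ of the same kind. For small $\nu_1$, inequalities \eqref{eq:V1} and \eqref{eq:E3} yield
\begin{equation}
\dot V_1\le-c|z|^2+C(d^2+\ell^2\nu^2).\label{eq:V1b}
\end{equation}
Next, let $\gamma=(\bar\kappa+1)/\min\{1,k\}$, so that $\gamma(k+g)\ge(\bar\kappa+1)\ell$, and define
\[
V_2\triangleq\ell e^{\gamma\rho^2}-1.
\]
Using \eqref{eq:g}, \eqref{eq:E4} and $m^2\le2\rho^2+2\nu^2$, we obtain
\begin{align*}
e^{-\gamma\rho^2}\dot V_2&=\ell^2\kappa m^2-a\ell g+\gamma\ell\tfrac{d}{dt}\rho^2\\
&\le-2\ell^2\rho^2-a\ell g+2\bar\kappa\ell^2\nu^2\\
&\quad+C\ell\rho(|z|+d+\ell\nu)\\
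&\le-\ell^2\rho^2-a\ell g+C(|z|^2+d^2+\ell^2\nu^2).
\end{align*}
Since $1\le e^{\gamma\rho^2}\le e^{8\gamma}$ and $\ell\ge1$,
\begin{equation}
\dot V_2\le-c(\rho^2+\ell g)+C(|z|^2+d^2+\ell^2\nu^2).\label{eq:V2}
\end{equation}
Let $U=V_1+\vartheta V_2$, with $\vartheta>0$ so small that \eqref{eq:V1b} dominates the term in $|z|^2$ coming from \eqref{eq:V2}. Then
\[
\dot U\le-c(|z|^2+\rho^2+\ell g)+C(d^2+\ell^2\nu^2).
\]
Now $\ell^2\le1+2\ell g$. After decreasing $\nu_1$, the term in $\ell g\nu^2$ is absorbed, leaving
\[
\dot U\le-c\mathcal{E}^2+C(d^2+\nu^2).
\]
Finally, $V_2=ge^{\gamma\rho^2}+(e^{\gamma\rho^2}-1)$ and \eqref{eq:E5} show that $c\mathcal{E}^2\le U\le C\mathcal{E}^2$. Integration gives \eqref{eq:ISS}.
\end{proof}

We now prove Theorem \ref{thm:main}.

\begin{proof}
\emph{Existence.} Suppose that a maximal solution is defined on $[s,T)$ with $T<\infty$. By Lemma \ref{lem:riccati}(a), $\underline pI\le P\le pI$ on $[0,T]$ for some $p$. Let $\nu_1$ be the corresponding constant of Lemma \ref{lem:lyap}, and choose $t_1\in[s,T)$ such that $|Y-Y(T^-)|\le\nu_1$ on $[t_1,T)$. On this interval, the same data $(\omega_m,Y)$ are generated by \eqref{eq:model} with
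\[
R\equiv Y(T^-),\quad\beta\equiv0,\quad\delta_1=-B_1^{-1}\omega_m,\quad\delta_2=0.
\]
This fictitious motion has bounded $d$ and $\nu\le\nu_1$. Applying Proposition \ref{prop:error} and Lemma \ref{lem:lyap}(b) to it shows that $\hat\beta$ and $g$ are bounded on $[t_1,T)$. Since $X\in\mathcal{C}$, the solution extends past $T$, a contradiction.

\emph{Part (i).} Here $P=\Pi$ and $a\ge q/(24\bar p)\ge2\lambda_0$. Lemma \ref{lem:lyap}(a) gives
\[
|z(t)|\le(e\bar p/\underline p)^{1/2}e^{-\lambda_0(t-s)}|z(s)|.
\]
From \eqref{eq:E4},
\[
\rho(t)\le e^{-k(t-s)}\rho(s)+C\int_s^te^{-k(t-\tau)}|z(\tau)|\,d\tau.
\]
Since $k-\lambda_0\ge k/2$ and $|z|\le\rho+|\tilde\beta|$, these two bounds imply \eqref{eq:UGES}.

\emph{Part (ii).} Let $\nu_1$ correspond to $p=2\bar p$, and put $\nu_0=\min\{\nu_1,1/(2L)\}$. Lemma \ref{lem:riccati}(b) gives $P\le2\bar pI$, so Lemma \ref{lem:lyap}(b) applies.

\emph{Part (iii).} The system \eqref{eq:lin} satisfies \eqref{eq:UES}, with constants depending only on the tuning and $\bar p$ (Appendix \ref{app:assumption}). Together with (ii), this shows that $\limsup(\mathcal{E}+|\zeta|)\le Ch$, which settles the cases $h=0$ and $h\ge1$.

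Let $0<h<1$. For large $t$, the quantities $D$, $\tilde\beta$, $v$ and $y$ are $O(h)$, and $g=O(h^2)$. Also, $P-\Pi$ and $W_Y-W_R$ are $O(h)$. Since $\psi(\Delta)=-n$, equations \eqref{eq:exact} give
\begin{align*}
\dot x&=Rv-\Pi_{11}W_R(x+n)+O(h^2),\\
\dot{\tilde\beta}&=B_2\delta_2-\Pi_{21}W_R(x+n)+O(h^2).
\end{align*}
Subtracting \eqref{eq:lin} and using \eqref{eq:UES}, we obtain $\limsup|z-\zeta|\le Ch^2$. It remains to bound the symmetric part $D_s=D-x^\times$. As $I+\Delta$ is a rotation, $\Delta+\Delta^\top=-\Delta\Delta^\top=O(h^2)$. Hence $\dot D_s=-kD_s+O(h^2)$ by \eqref{eq:exact}, and $\limsup|D_s|\le Ch^2$.

\emph{Converse.} Without noise, \eqref{eq:exact} and \eqref{eq:g} form a system that is smooth in $(D,\tilde\beta,g)$ and continuous in time. In its linearization at the origin, $z$ obeys the unforced equation \eqref{eq:lin}. Apply \eqref{eq:UGES} to the solution with $D(s)=\exp(\mu b_1^\times)-I$, $\tilde\beta(s)=\mu b_2$ and $g(s)=0$, for arbitrary $b_1,b_2\in\mathbb{R}^3$. Dividing by $\mu$ and letting $\mu\downarrow0$ gives \eqref{eq:UES}. Proposition \ref{prop:assumption}(a) then yields Assumption \ref{ass}.
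\end{proof}

For bounded angular velocity, no hypothesis on a Riccati solution remains. In addition, the amplitude restriction on the measurement error can be replaced by a bound on its rate.

\begin{corollary}\label{cor}
Suppose that $|\omega|\le\bar\omega$.

(a) Parts (i)--(iii) of Theorem \ref{thm:main} hold, and $\lambda_0\ge c_0/(1+\bar\omega)$, where $c_0>0$ depends only on the tuning.

(b) Suppose also that $\epsilon$ is continuous and $\dot\epsilon=\epsilon\varpi^\times$, with $\varpi$ bounded and piecewise continuous. Then \eqref{eq:ISS} holds for every amplitude $\nu$, with $d+\nu+|\varpi|$ in place of $d+\nu$. The constants depend only on the tuning, $\bar\omega$ and $\sup|\varpi|$.
\end{corollary}

\begin{proof}
Part (a) follows from Proposition \ref{prop:assumption}(b). For (b), regard $Y$ as the true attitude, measured exactly. Its angular velocity $\epsilon^\top\omega+\varpi$ is bounded, and it satisfies \eqref{eq:model} with $B_1\delta_1$ replaced by $B_1\delta_1+(\epsilon^\top-I)\omega+\varpi$. Apply (a) to this motion, and use $|m-\rho|\le\nu=|\epsilon-I|$.
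\end{proof}

\begin{remark}
Some restriction on the measurement error is unavoidable. Let $e_3=[0\;0\;1]^\top$. The data $\omega_m=0$ and $Y=\exp(\mu te_3^\times)$ arise without noise from $R=Y$ and $\beta=-\mu e_3$. They also arise from $R=I$ and $\beta=0$, with $\nu^2\le8$. An estimator that converges in the first case has the limiting bias error $|\mu|$ in the second, and $\mu$ is arbitrary.
\end{remark}

\begin{remark}
If a rotation is required as output, one can take a rotation $\hat R$ nearest to $X$. Then $|\hat R-R|\le2\rho$, so \eqref{eq:UGES} and \eqref{eq:ISS} also bound its error. This output is not fed back into the filter.
\end{remark}

\subsection{Implementation on $SO(3)$}

The same construction can be carried out within the estimator class \eqref{eq:estimator} considered in \cite{aslam}. We keep \eqref{eq:P} and \eqref{eq:g}, with $m=|Y-\hat R|$. Writing $\eta=\eta(\hat R^\top Y)$, we choose
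\begin{equation}
\begin{aligned}
G_q&=\eta^{-1}\hat R^\top K\hat R+\eta^{-2}(k+g)I,\\
G_b&=\eta^{-1}P_{21}(W_Y+gP_{11}^{-1})\hat R.
\end{aligned}\label{eq:SO3gains}
\end{equation}
When $\hat R=Y=R$ and $g=0$, these are the MEKF gains. They grow without bound as the angular error approaches $\pi$, but the constants in the next result do not.

\begin{theorem}\label{thm:SO3}
Consider the filter \eqref{eq:estimator}, \eqref{eq:P}, \eqref{eq:g}, \eqref{eq:SO3gains}, with $\nu\equiv0$ and arbitrary $\delta_1,\delta_2$. Every solution that starts with $\tr[\hat R^\top R]\ne-1$ and $g\ge0$ exists for all future time and retains these properties. Under Assumption \ref{ass}, it satisfies parts (i) and (ii) of Theorem \ref{thm:main}, with $\rho=|\hat R-R|$.
\end{theorem}

\begin{proof}
Let $N=R\hat R^\top$, $E=E(N)$, and redefine $x=e_R(N)$. Since $\hat R\psi(\hat R^\top R)=\psi(N)=\eta x$, we have
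\[
\dot N=(Rv)^\times N-N\big(Kx+(k+g)x/\eta\big)^\times.
\]
Using $Ex=\eta x$, it follows that
\begin{align*}
\dot x&=E^\top Rv-EKx-(k+g)x,\\
\dot{\tilde\beta}&=B_2\delta_2-P_{21}(W_Y+gP_{11}^{-1})x.
\end{align*}
This is \eqref{eq:E1} with
\[
r=(I-E^\top)R\tilde\beta+(I-E)Kx,\quad w=\begin{bmatrix}E^\top RB_1\delta_1\\B_2\delta_2\end{bmatrix}.
\]
By \eqref{eq:chartbounds}, $m^2=\rho^2=2|x|^2$ and $\|E-I\|^2\le m^2/2$, which give \eqref{eq:E2} and \eqref{eq:E5}. The bound \eqref{eq:E3} holds because $\|E\|\le1$, and \eqref{eq:E4} follows from
\begin{equation}
\tfrac{d}{dt}\rho^2=4\eta x^\top(Rv-Kx)-2(k+g)\rho^2.\label{eq:rhoSO3}
\end{equation}
Thus Lemma \ref{lem:lyap} applies for as long as $\eta>0$.

If the maximal interval of existence in $\{\eta>0\}$ were bounded, then $P$ and $d$, and hence $z$ and $g$, would be bounded on it. From \eqref{eq:rhoSO3} and $\rho^2=8(1-\eta^2)$, we would have
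\[
\tfrac{d}{dt}\eta^2\ge2k(1-\eta^2)-C'\eta
\]
for some constant $C'$. The right-hand side is positive for small $\eta$, so $\eta$ would stay bounded away from zero and the solution would extend. The interval is therefore unbounded. The proofs of parts (i) and (ii) now apply unchanged.
\end{proof}

\section{Sharpness of the Results}\label{sec:sharp}

\subsection{Rate of Convergence}

Suppose that a filter has the linearization \eqref{eq:lin} and satisfies a bound of the form \eqref{eq:UGES}, if only for small errors. Differentiating with respect to the initial error gives \eqref{eq:UES} with the same rate. The following result therefore shows that the order in Corollary \ref{cor}(a) is optimal among such filters.

\begin{proposition}\label{prop:rate}
There is $C_1$, depending only on $Q_1,Q_2,Q_3$, such that if $\omega\equiv\bar\omega e_3$ with $\bar\omega\ge C_1$, then \eqref{eq:UES} forces $\lambda\le C_1/\bar\omega$.
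\end{proposition}

\begin{proof}
In body coordinates, the linearized model has the constant matrix $A$ of \eqref{eq:oldgains}, with $E=I$ and $\omega_m-\hat\beta=\omega$. It is observable, and its process weight is positive definite. By standard Riccati theory \cite{kwakernaak}, the closed-loop matrix converges to a matrix $A_\infty$ whose eigenvalues are the left half-plane eigenvalues of
\[
\begin{bmatrix}A&\diag(Q_1,Q_2)\\H^\top Q_3^{-1}H&-A^\top\end{bmatrix}.
\]
Letting $s\to\infty$ in \eqref{eq:UES}, with $t-s$ fixed, shows that every eigenvalue of $A_\infty$ has real part at most $-\lambda$.

Eliminating three of the four blocks of an eigenvector, we find that $\sigma\ne0$ is an eigenvalue of the displayed matrix exactly when
\[
\det\big[\sigma^2(\sigma I+\omega^\times)Q_3(\sigma I+\omega^\times)-\sigma^2Q_1+Q_2\big]=0.
\]
Put $\sigma=\mu/\bar\omega$. As $\bar\omega\to\infty$, the determinant converges, locally uniformly in $\mu\in\mathbb{C}$, to $\det[Q_2-\mu^2e_3^\times Q_3(e_3^\times)^\top]$. Since $Q_2>0$ and $e_3^\times Q_3(e_3^\times)^\top$ is nonzero and positive semidefinite, this nonzero polynomial has a real root $-\mu_0<0$. By Hurwitz's theorem, for large $\bar\omega$ there is a root within $\mu_0/2$ of $-\mu_0$. Hence $\lambda\le3\mu_0/(2\bar\omega)$.
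\end{proof}

\subsection{Comparison with the Generalized $SO(3)$-MEKF}

The next result explains why a different filter was needed. At $\eta=0$, we extend the gains in \eqref{eq:oldgains} by continuity and allow either limiting value of $E$.

\begin{proposition}\label{prop:old}
Consider the filter of \cite{aslam} without noise.

(a) For no tuning and no motion do all solutions with $\tr[\hat R^\top R]\ne-1$ at $t=0$ satisfy \eqref{eq:UGES} with common constants.

(b) For $Q_i=q_iI$ and a body at rest, there is an initial condition with $\tr[\hat R^\top R]\ne-1$ and $\Sigma>0$ from which the estimation error does not converge to zero.
\end{proposition}

\begin{proof}
See Appendix \ref{app:old}.
\end{proof}

In particular, the covariance assumption cannot simply be deleted from the theorem of \cite{aslam}, even for a body at rest.

\section{Conclusion}

Evaluating the Riccati equation at the measured attitude and adding one adaptive gain yields a filter that agrees with the MEKF to first order. Without noise, it is uniformly globally exponentially stable exactly when the linearized MEKF is uniformly exponentially stable. The analysis requires full attitude measurements in continuous time. The noise threshold $\nu_0$ supplied by the proof may be very small, and $g$ can be large during transients. Sampled implementations and numerical performance have not been studied here.

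\appendices

\section{Supporting Results}

\subsection{Proof of Lemma \ref{lem:riccati}}\label{app:riccati}

(a) Since $\|F_Y\|=1$, for as long as $P>0$ we have
\begin{align*}
\tfrac{d}{dt}\tr P&\le2\tr P+\tr Q_1+\tr Q_2,\\
\tfrac{d}{dt}\tr P^{-1}&\le2\tr P^{-1}-\tfrac q6(\tr P^{-1})^2+\tr Q_3^{-1}.
\end{align*}
The first inequality excludes finite escape. The second bounds $\tr P^{-1}$ uniformly in time. The case $Y=R$ covers $\Pi$.

(b) For a constant $\mu\in[\frac12,\frac32]$,
\[
\mu\dot\Pi-\Ric_R(\mu\Pi)=(\mu-1)\big(Q_R+\mu\Pi H^\top W_RH\Pi\big),
\]
and the matrix in parentheses is at least $qI$. Since $\Pi\le\bar pI$, we also have $\|\Ric_Y(\mu\Pi)-\Ric_R(\mu\Pi)\|\le C\bar\nu$. With $L=C/q$, the matrices $(1+L\bar\nu)\Pi$ and $(1-L\bar\nu)\Pi$ are thus a supersolution and a subsolution of $\dot P=\Ric_Y(P)$. The comparison principle completes the proof.

\subsection{Proof of Proposition \ref{prop:assumption}}\label{app:assumption}

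(a) If $\Pi\le\bar pI$, then along the unforced equation \eqref{eq:lin},
\[
\tfrac{d}{dt}\zeta^\top\Pi^{-1}\zeta\le-q|\Pi^{-1}\zeta|^2\le-(q/\bar p)\,\zeta^\top\Pi^{-1}\zeta.
\]
Together with $\Pi\ge\underline pI$, this gives \eqref{eq:UES}. Conversely, write \eqref{eq:Pi} as
\[
\dot\Pi=(F_R-\Pi H^\top W_RH)\Pi+\Pi F_R^\top+Q_R.
\]
If $\Psi$ is the transition matrix of $F_R$, then
\[
\Pi(t)=\Phi(t,0)P_0\Psi(t,0)^\top+\int_0^t\Phi(t,s)Q_{R(s)}\Psi(t,s)^\top ds.
\]
Since $\|\Psi(t,s)\|\le1+t-s$, the bound \eqref{eq:UES} implies that $\Pi$ is bounded.

(b) Fix $t$. Let $f=(\phi,\chi):[0,t]\to\mathbb{R}^6$ be continuous and piecewise $C^1$, with $\dot\chi=R^\top\phi$. Then $\dot f=-F_R^\top f+H^\top\dot\phi$. Completing the square gives
\[
\tfrac{d}{ds}f^\top\Pi f\le f^\top Q_Rf+\dot\phi^\top W_R^{-1}\dot\phi.
\]
Hence, with $C$ depending only on the tuning,
\begin{equation}
f(t)^\top\Pi(t)f(t)\le C\Big(|f(0)|^2+\int_0^t\big(|f|^2+|\dot\phi|^2\big)\Big).\label{eq:dual}
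\end{equation}
Put $\tau=2+\bar\omega$. For $b=(b_1,b_2)\in\mathbb{R}^6$, take $f=f_1+f_2$, where
\begin{align*}
\phi_1(s)&=e^{2(s-t)}b_1,&\chi_1(s)&=\textstyle\int_0^sR^\top\phi_1,\\
\chi_2(s)&=e^{(s-t)/\tau}b_2,&\phi_2(s)&=R(s)\chi_2(s)/\tau.
\end{align*}
We have $|\chi_1|\le|\phi_1|/2$, $|\phi_2|\le|\chi_2|/2$, and $|\dot\phi_2|\le(|\omega|+1)|\chi_2|/\tau$. Summing over unit intervals backward from $t$ gives
\[
\frac1{\tau^2}\int_0^t|\omega|^2|\chi_2|^2\le\frac{\bar\omega^2|b_2|^2}{\tau^2(1-e^{-2/\tau})}\le\tau|b_2|^2.
\]
Also $\int_0^t|\chi_2|^2\le\tau|b_2|^2/2$ and $\int_0^t|\phi_1|^2\le|b_1|^2/4$. The right-hand side of \eqref{eq:dual} is therefore at most $C\tau|b|^2$. The linear map $b\mapsto f(t)$ satisfies $|f(t)-b|\le|b|/2$, so every unit vector equals $f(t)$ for some $b$ with $|b|\le2$. Thus $\Pi(t)\le4C\tau I$.

\subsection{Proof of Proposition \ref{prop:error}}\label{app:error}

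The set $g\ge0$ is invariant because $\dot g\ge0$ at $g=0$. Let $\dot Z_1=(Ky)^\times Z_1$ and $\dot Z_2=Z_2(\omega_m-\hat\beta)^\times$, with $Z_1(s)=Z_2(s)=I$. These matrices are rotations, and $X'=Z_1^\top XZ_2^\top$ satisfies
\[
\dot X'=(k+g)(Z_1^\top YZ_2^\top-X').
\]
Thus $X'(t)$ is a weighted average of $X(s)$ and of rotations. It follows that $X'$ and $X$ remain in $\mathcal{C}$.

For $N=RX^\top$, equations \eqref{eq:model} and \eqref{eq:X} give
\[
\dot N=(Rv)^\times N-N(Ky)^\times+(k+g)(RY^\top-N).
\]
Substituting $N=I+D$ and $YX^\top=(I+\Delta^\top)(I+D)$, and using \eqref{eq:betahat}, we obtain \eqref{eq:exact}.

Let $D_Y=YX^\top-I$. Then $|D_Y|=m$ and $|D_Y-D|\le\nu$, so $|y-x|\le\nu$ and \eqref{eq:E5} holds. Define
\[
r=-\psi\big((Y\tilde\beta)^\times D_Y+D_Y(Kx)^\times\big).
\]
By \eqref{eq:identities}, $|r|\le m(|\tilde\beta|+|Kx|)/\sqrt2$, which gives \eqref{eq:E2}. Applying $\psi$ to the equation for $\dot D$ yields \eqref{eq:E1}, where $w=(w_1,w_2)$ and
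\begin{align*}
w_1&=RB_1\delta_1+(Y-R)\tilde\beta-K(y-x)-(k+g)n\\
&\quad+\psi\big((Rv)^\times D-D(Ky)^\times\big)-r,\\
w_2&=B_2\delta_2-P_{21}(W_Y+gP_{11}^{-1})(y-x).
\end{align*}
The matrices $D$, $D_Y$, $K$, $P$ and $P_{11}^{-1}$ are bounded. Each of $Y-R$, $D_Y-D$, $y-x$ and $n$ has norm at most $\nu$. This proves \eqref{eq:E3}. Lastly, \eqref{eq:identities} and \eqref{eq:exact} give
\[
\tfrac{d}{dt}\rho^2=4x^\top(Rv-Ky)-2(k+g)\big(\rho^2-\langle D,\Delta\rangle\big),
\]
and \eqref{eq:E4} follows from $|x|\le\rho$ and $|\Delta|=\nu$.

\subsection{Proof of Proposition \ref{prop:old}}\label{app:old}

(a) In \eqref{eq:oldgains}, the skew-symmetric block of $A$ does not contribute to $\tr\dot\Sigma$, and $\|E\|\le1$. Hence $\tr\dot\Sigma\le2\tr\Sigma+\tr Q_1+\tr Q_2$. Since $|\dot{\hat\beta}|\le\|\Sigma\|\|Q_3^{-1}\|$, for each $T$ the difference $\tilde\beta(T)-\tilde\beta(0)$ is bounded independently of the initial errors. Choosing $T$ with $Ce^{-\lambda_0T}<1$ and letting $|\tilde\beta(0)|\to\infty$ contradicts \eqref{eq:UGES}.

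(b) Take $\Sigma(0)=I$, $\hat R^\top R=\exp(\theta e_3^\times)$ with $\theta\in\mathbb{R}$, and $\tilde\beta=be_3$. All $3\times3$ coefficient blocks in \eqref{eq:oldgains} preserve $\mathbb{R}e_3$ and its orthogonal complement. This form of the errors is therefore invariant, and the $2\times2$ block $S$ of $\Sigma$ with indices $3,6$ decouples from the other entries. With $\eta=|\cos(\theta/2)|$,
\begin{align*}
\dot\theta&=-b-(S_{11}/q_3)\sin\theta,\qquad\dot b=-\eta(S_{21}/q_3)\sin\theta,\\
\dot S&=f_\eta(S)\triangleq\eta(JS+SJ^\top)+\diag(\eta^2q_1,q_2)-\eta^2SGS,
\end{align*}
where $J=\left[\begin{smallmatrix}0&-1\\0&0\end{smallmatrix}\right]$ and $G=\diag(1/q_3,0)$. This system is locally Lipschitz, and the bounds in (a) make it forward complete. Let $S_*>0$ be the stabilizing solution of $f_1(S_*)=0$. By linearization, each equilibrium $(2\pi j,0,S_*)$, $j\in\mathbb{Z}$, is exponentially stable. Their basins $\mathcal{B}_j$ are open and disjoint, and the shift $\theta\mapsto\theta+2\pi$ maps $\mathcal{B}_j$ onto $\mathcal{B}_{j+1}$.

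We claim that a solution whose estimation error converges lies in some $\mathcal{B}_j$. Along it, $\theta\to2\pi j$ for some $j$, $b\to0$ and $\eta\to1$, so only $S\to S_*$ needs proof. For $\mu>0$,
\begin{align*}
f_\eta(\mu S_*)={}&(1-\mu)\diag(q_1,q_2)+\mu(1-\eta^2\mu)S_*GS_*\\
&+O\big((1+\mu)(1-\eta)\big).
\end{align*}
Fix $\varepsilon\in(0,1)$. There are $c>0$ and $t_1$ such that, for $t\ge t_1$, this matrix is at most $-c(\mu-1)S_*$ for all $\mu\ge1+\varepsilon$, and at least $c(1-\mu)S_*$ for all $\mu\le1-\varepsilon$. Let $\dot\mu_\pm=c(1\pm\varepsilon-\mu_\pm)$, with $\mu_+(t_1)$ large and $\mu_-(t_1)>0$ small. The comparison principle gives $\mu_-S_*\le S\le\mu_+S_*$. Since $\mu_\pm\to1\pm\varepsilon$ and $\varepsilon$ is arbitrary, $S\to S_*$.

Now consider the line of initial conditions $\{(\theta,1,I):\theta\in\mathbb{R}\}$. If the error converged from all of them, the line would be covered by the basins and, being connected, would lie in just one. This is impossible because the line is invariant under the shift. Some solution starting on the line therefore fails to converge. If its initial angle is $\pi$ modulo $2\pi$, then $\dot\theta(0)=-1$, and its state at a small positive time is the required initial condition.

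\end{document}
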